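\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Beyond the Cube-Root Rate over Wireless Channels: Optimal One-Point Zero-Order Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In zero-order federated learning over wireless channels, each device evaluates its loss once per round and uploads two scalars through a fading channel that is never estimated. For smooth nonconvex losses, the best known bound on the expected squared gradient norm after $K$ rounds has order $K^{-1/3}$. In this work, we keep the assumptions and the communication cost per round, and obtain the faster rate $K^{-\frac13-\frac{2}{3(d+4)}}$ in every dimension $d$. We then prove that no one-point method is faster when $d\geq41$. The two bounds match, without logarithmic factors, in the number of rounds, the dimension, the smoothness, the initial gap, and the distance to a minimizer. When that distance is unrestricted, our lower bound shows that the known rate $(d^2/K)^{1/3}$ is optimal. For $d\leq5$, we reach the optimal rate $K^{-1/2}$ up to logarithms. Finally, the new exponents also hold \textit{almost surely}.
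\end{abstract}

\section{Introduction}
Zero-order (ZO) methods minimize a function from its values alone. Their most restrictive form is one-point feedback \cite{fkm}, where the random environment changes after each evaluation, so that noise cannot be canceled by subtracting two values.

This form arises naturally in federated learning (FL) over wireless links. A loss value is a single scalar, whatever the size of the model. However, a transmitted scalar $x$ arrives as
\begin{equation}\label{channel}
\hat x=hx+n,
\end{equation}
where the fading $h$ and the noise $n$ are random and unknown. Mhanna and Assaad \cite{ma} showed that learning is possible without estimating $h$, provided that it is correlated across consecutive slots.

We study their setting. A server and $N$ devices seek a stationary point of
\begin{equation}
F(\theta)=\sum_{i=1}^N F_i(\theta),\quad F_i(\theta)=\E f_i(\theta,S_i),\quad\theta\in\R^d,
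\end{equation}
where $S_i$ collects the local data and other perturbations at device $i$. The error of an output $\hat\theta$ is $\E\|\nabla F(\hat\theta)\|^2$. The 1P-ZOFL algorithm of \cite{ma} converges almost surely, and a randomly drawn iterate has error $O(K^{-1/3+\epsilon})$ after $K$ rounds.

\subsection{Motivation for This Work}
\textbf{The Cube-Root Rate.}
The exponent $1/3$ is not specific to wireless links. With noisy values and a Lipschitz gradient, Akhavan et al.\ \cite{acpt} obtain the error $O((d^2/K)^{1/3})$. The recent complexity $O(d^2\epsilon^{-6})$ of Liu et al.\ \cite{lwyl} is the same rate. Their faster rates need more smoothness or more structure. Later wireless methods \cite{ma2,and} use two-point estimators, and the rate $K^{-1/2}$ reported in \cite{and} uses two evaluations of the same sample.

\textbf{Missing Lower Bounds.}
For one-point feedback in fixed dimension, we know of no lower bound that decays more slowly than $K^{-1/2}$. The bound $\Omega(d\epsilon^{-4})$ of \cite{xy} allows samples to be reused, and its dimension grows with $1/\epsilon$. For exact values and gradients, Zhou, Liu, and Suzuki \cite{zls} and Ou, Paudice, and Wang \cite{opw} recently showed that gradient descent is optimal in fixed dimension $d\geq7$ (and, up to logarithms, $d=6$ \cite{opw}). In our terms this is an error of order $K^{-1}$.

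\subsection{Contribution}
Under the assumptions of \cite{ma}, we achieve the exponent
\begin{equation}\label{nu}
\nu_d=\begin{cases}\frac12,&d\leq5,\\[2pt] \frac13+\frac{2}{3(d+4)},&d\geq6,\end{cases}
\end{equation}
both in expectation and almost surely. For example, the experiments of \cite{ma} have $d=10$, where $\nu_d=8/21$. We prove that $\nu_d$ is optimal for $d\leq5$ and for $d\geq41$. For $d\geq6$, our constant depends on the distance from the initial model to a minimizer. For $d\geq41$ we show that this is unavoidable: without such a dependence, $\Theta(d^2\epsilon^{-6})$ rounds are needed to reach error $\epsilon^2$. The optimal exponent for $6\leq d\leq40$ remains open.

The algorithms adapt known noiseless ideas. Starting a descent from the best point of a grid is due to Vavasis \cite{vav}, and we select that point by a noisy knockout tournament in the spirit of \cite{frpu}. For $d\leq5$, we make the parallel trap of \cite{bm,hz} tolerate noise.

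Most of the work is in the lower bound. Its geometry, a descending valley through nested rooms with hidden exits, is of the type used in \cite{zls,opw}. As in \cite{zls}, we avoid logarithms by making the losses summable across scales. Those works count exact queries. Our main new step shows that the cost of averaging out the noise must be paid again along each unit of the valley, even though the large rooms are deep and therefore cheap to see through the noise. We also need a bounded function, which Hollender and Zampetakis \cite{hz} obtain in the plane by periodicity. In higher dimensions this requires hiding saddle points of every index.

\section{Algorithm}
\subsection{The T-ZOFL Algorithm}
In round $k$, the server broadcasts a model $\theta_k'$. The devices all send the scalar $1$ in one slot and their loss values in the next. Following \cite{and}, the server multiplies the two received sums:
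\begin{equation}\label{Y}
Y_k=\frac{1}{K_{hh}}\sum_{j=1}^N(h_{j,k}+n_{j,k})\sum_{i=1}^N\big(h'_{i,k}f_i(\theta'_k,S_{i,k})+n'_{i,k}\big).
\end{equation}
Here $h'$ and $n'$ belong to the second slot, and $K_{hh}=\E[h_{i,k}h'_{i,k}]$. As in \cite{ma}, downlink perturbations are part of $S_{i,k}$.

The following assumptions are those of \cite{ma}. We spell out the Gaussianity and independence used in its proofs.

\begin{assumption}\label{a1}
The pairs $(h_{i,k},h'_{i,k})$ are centered Gaussian vectors with variances $\sigma_h^2$ and covariance $K_{hh}>0$. The noises are centered with variance $\sigma_n^2$. In each round, the pairs, the noises, and the samples are independent of one another, of the past, and of the server's randomness.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i(\cdot,S_i)$ is Lipschitz and $|f_i|\leq C$. Each $F_i$ has a continuous and bounded Hessian, and $\|\nabla^2F\|\leq L$.
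\end{assumption}
\begin{assumption}\label{a3}
$F$ has a global minimizer $\theta^*$. We let $\Delta,R>0$ satisfy $F(\theta_0)-F(\theta^*)\leq\Delta$ and $\|\theta_0-\theta^*\|\leq R$.
\end{assumption}

Set $\sigma^2=3N^2(\sigma_h^2+\sigma_n^2)(C^2\sigma_h^2+\sigma_n^2)/K_{hh}^2$ and define the effective gap
\begin{equation}\label{gap}
\Delta_K(\sigma)=\min\Big\{\Delta,\ (LR^2)^{\frac{d}{d+4}}\Big(\frac{\sigma^2}{K}\Big)^{\frac{2}{d+4}}\Big\}.
\end{equation}
Algorithm \ref{alg} spends at most half of its rounds on a tournament that selects a starting point, and the rest on descent. With $\lambda=\Delta_K(\sigma)$, its step sizes are given by
\begin{equation}\label{steps}
A=L\Big(\frac{200d^2\sigma^2\lambda}{K}\Big)^{\frac13},\quad\gamma=\frac{\sqrt A}{L},\quad\alpha=\frac{200\lambda}{AK}.
\end{equation}

\begin{algorithm}[h]
\caption{The T-ZOFL Algorithm}\label{alg}
{\bfseries Input:} $\theta_0$, $K$, $L$, $\sigma$, $\Delta$, $R$
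\begin{algorithmic}[1]
\STATE Set $\lambda=\Delta_K(\sigma)$ and $\theta_1=\theta_0$
\IF{$\lambda<\min\{\Delta,\sigma/7,LR^2/9\}$}
\STATE Take as candidates a maximal $3\sqrt{\lambda/L}$-separated subset of the ball of radius $R$ around $\theta_0$
\FOR{$r=1,2,\ldots$ while two or more candidates remain}
\STATE Pair the candidates, with at most one sitting out
\STATE Broadcast each paired candidate for\\ $m_r=\lceil(3/2)^r\sigma^2/(48\lambda^2)\rceil$ rounds
\STATE From each pair, keep one with the lower average of (\ref{Y})
\ENDFOR
\STATE Let $\theta_1$ be the winner and reset the round index
\ENDIF
\FOR{$k=1,\ldots,T=\lceil K/2\rceil$}
\STATE Draw $\Phi_k$ uniformly from the unit sphere
\STATE Broadcast $\theta_k'=\theta_k+\gamma\Phi_k$ and form $g_k=\frac d\gamma Y_k\Phi_k$
\STATE Set $\theta_{k+1}=\theta_k-\alpha g_k$
\ENDFOR
\STATE Return $\hat\theta$ drawn uniformly from $\theta_1,\ldots,\theta_T$
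\end{algorithmic}
\end{algorithm}

\subsection{The Estimated Loss and Gradient}
Let $\mathcal H_k$ denote the history before round $k$. The channel enters our analysis only through the first of the next two lemmas.

\begin{lemma}\label{value}
Under Assumptions \ref{a1} and \ref{a2}, $\E[Y_k|\mathcal H_k,\theta_k']=F(\theta_k')$ and $\E[Y_k^2|\mathcal H_k,\theta_k']\leq\sigma^2$. In particular, $|F|\leq\sigma$.

Proof: See Appendix \ref{p-value}.
\end{lemma}

\begin{lemma}\label{grad}
Under the same assumptions, $\E[g_k|\mathcal H_k]=\nabla F(\theta_k)+b_k$ with $\|b_k\|\leq L\gamma$, and $\E[\|g_k\|^2|\mathcal H_k]\leq d^2\sigma^2/\gamma^2$.

Proof: See Appendix \ref{p-grad}.
\end{lemma}

\section{Convergence analysis}
\subsection{Faster convergence}
Assumptions \ref{a1}--\ref{a3} hold throughout this subsection. The tournament replaces the initial gap by the effective gap (\ref{gap}), which vanishes as $K$ grows.

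\begin{lemma}\label{tour}
The tournament uses at most $K/2$ rounds, and $\E F(\theta_1)-F(\theta^*)\leq50\Delta_K(\sigma)$.

Proof: See Appendix \ref{p-tour}.
\end{lemma}

\begin{theorem}\label{upper}
For all $d\geq1$ and $K\geq1$, Algorithm \ref{alg} uses at most $K$ rounds and
\begin{equation}\label{rate}
\E\|\nabla F(\hat\theta)\|^2\leq18L\Big(\frac{d^2\sigma^2\Delta_K(\sigma)}{K}\Big)^{1/3}.
\end{equation}
For every fixed problem, this is $O\big(K^{-\frac13-\frac{2}{3(d+4)}}\big)$.

Proof: See Appendix \ref{p-upper}.
\end{theorem}

Since $\Delta_K(\sigma)\leq\Delta$, the bound is always $O((d^2/K)^{1/3})$. In low dimensions, it is cheaper to enclose a stationary point in shrinking boxes than to descend to it.

\begin{theorem}\label{low}
For $d\leq5$ and $K\geq2$, there is a method that uses at most $K$ rounds of the form (\ref{Y}) and satisfies
\begin{equation*}
\E\|\nabla F(\hat\theta)\|^2=O\big(L\sigma K^{-1/2}\log^3K\big)
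\end{equation*}
with an absolute constant.

Proof: See Appendix \ref{p-low}.
\end{theorem}

Restarting removes the need to know the parameters and gives a rate along almost every run.

\begin{corollary}\label{as}
There is a method that does not know $K$, $L$, $\sigma$, $\Delta$, or $R$, and whose output $\hat\theta_K$ after $K$ rounds satisfies $\|\nabla F(\hat\theta_K)\|^2=o(K^{-\nu_d}\log^7K)$ almost surely.

Proof: See Appendix \ref{p-as}.
\end{corollary}

\subsection{Optimality of the rates}
A \textit{one-point method} is any randomized rule that chooses $K$ points adaptively, observes the $N$ losses at each point with fresh samples, and then outputs any point of $\R^d$. It sees the losses without channel distortion, so it can simulate any scheme that sends them through (\ref{channel}).

The next lemma is the core of the lower bound. It gives a function of height $O(H)$ for which each unit of descent costs order $\tau^2$ evaluations at noise level $\tau$.

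\begin{lemma}\label{hard}
There are absolute constants $c_1\geq1$, $c_2>0$, and $H_*$ with the following property. For each $H\geq H_*$, there is a random $C^\infty$ function $\Pi:\R^{41}\to\R$ with $|\Pi|\leq c_1H$ and $\|\nabla^2\Pi\|\leq c_1$. If $\tau\geq1/c_2$, any method that evaluates $\Pi$ at most $c_2\tau^2H$ times, with independent additive $\mathcal N(0,\tau^2)$ noises, outputs a point where $\|\nabla\Pi\|\geq1/80$ with probability at least $3/4$.

Proof: See Appendix \ref{p-hard}.
\end{lemma}

Summing independent copies of $\Pi$ yields the factor $d^2$, and adding a narrow hidden well yields the dependence on $R$.

\begin{theorem}\label{lower}
There are absolute constants $c,c'>0$ such that the following holds for all $N\geq1$, $L,C,R>0$, $0<\Delta\leq C$, and every one-point method.

(a) If $d\geq41$ and $K\Delta_K(C)^2\geq c'd^2C^2$, then some problem satisfying Assumptions \ref{a2} and \ref{a3} has
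\begin{equation}\label{lb}
\E\|\nabla F(\hat\theta)\|^2\geq cL\Big(\frac{d^2C^2\Delta_K(C)}{K}\Big)^{1/3}.
\end{equation}

(b) If $d\geq1$ and $C/\sqrt K\leq\min\{\Delta,LR^2/\pi^2\}$, then some such problem has $\E\|\nabla F(\hat\theta)\|^2\geq LC/(64\sqrt K)$.

Proof: See Appendix \ref{p-lower}.
\end{theorem}

Both conditions on $K$ hold for all large $K$. The ratio of (\ref{rate}) to (\ref{lb}) is bounded in terms of $\sigma/C$ alone. Hence T-ZOFL is optimal for $d\geq41$, jointly in $K$, $d$, $L$, $\Delta$, and $R$. The optimal error decays as $K^{-1/3}$ until $K$ reaches order $(LR^2/\Delta)^{d/2}\sigma^2/\Delta^2$, and as $K^{-\nu_d}$ afterward. For large models the faster regime thus begins late, and this is true of every method. Letting $R\to\infty$ shows that the dependence on $d$ and $K$ in \cite{acpt,lwyl} cannot be improved uniformly in $R$. Part (b) shows that Theorem \ref{low} is optimal up to logarithms.

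\section{Conclusion}
One loss evaluation and two scalars per device and round suffice to beat the rate $K^{-1/3}$ in every dimension, without channel estimation. We determined the optimal exponent for $d\leq5$ and $d\geq41$. The remaining dimensions are open, as is the best dependence on $N$ and on the channel statistics. The constants in Theorem \ref{lower}(a) are very conservative, and we have not optimized them.

\begin{thebibliography}{99}
\bibitem{fkm} A. Flaxman, A. Kalai, and H. B. McMahan, ``Online convex optimization in the bandit setting: Gradient descent without a gradient,'' in \emph{Proc. SODA}, 2005.
\bibitem{ma} E. Mhanna and M. Assaad, ``Rendering wireless environments useful for gradient estimators: A zero-order stochastic federated learning method,'' arXiv:2401.17460.
\bibitem{acpt} A. Akhavan, E. Chzhen, M. Pontil, and A. B. Tsybakov, ``Gradient-free optimization of highly smooth functions: Improved analysis and a new algorithm,'' \emph{JMLR}, vol. 25, no. 370, 2024.
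\bibitem{lwyl} C. Liu, Z. Wan, H. Ye, and J. C. S. Lui, ``Stochastic non-smooth non-convex optimization with decision-dependent distributions,'' arXiv:2605.06549.
\bibitem{ma2} E. Mhanna and M. Assaad, ``Countering the communication bottleneck in federated learning: A highly efficient zero-order optimization technique,'' \emph{JMLR}, vol. 25, no. 418, 2024.
\bibitem{and} M. Assaad, Z. Nehme, and M. Debbah, ``Communication-efficient zero-order and first-order federated learning methods over wireless networks,'' arXiv:2508.08013.
\bibitem{xy} Y. Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652.
\bibitem{zls} H. Zhou, C. Liu, and T. Suzuki, ``Gradient descent is optimal for nonconvex optimization when $d\geq7$,'' arXiv:2612.39689.
\bibitem{opw} W. Ou, A. Paudice, and X. Wang, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959.
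\bibitem{vav} S. A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol. 3, no. 1, pp. 60--80, 1993.
\bibitem{frpu} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, vol. 23, no. 5, 1994.
\bibitem{bm} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' \emph{SIAM J. Comput.}, vol. 53, no. 4, pp. 803--824, 2024.
\bibitem{hz} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' \emph{Math. Program.}, vol. 213, pp. 281--341, 2025.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{wbs} Y. Wang, S. Balakrishnan, and A. Singh, ``Optimization of smooth functions with noisy observations: Local minimax rates,'' arXiv:1803.08586.
\end{thebibliography}

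\appendices
\section{On the Estimated Loss and Gradient}
\subsection{Proof of Lemma \ref{value}: Unbiased Loss}\label{p-value}
Condition also on the samples, and drop the index $k$. The variables $X=\sum_jh_j$ and $X'=\sum_ih_i'f_i$ are centered and jointly Gaussian, with $\E[XX']=K_{hh}\sum_if_i$. The noises are independent and centered, so $Y$ has mean $\sum_if_i$ and
\begin{equation*}
K_{hh}^2\E Y^2=\E\big[(X^2+N\sigma_n^2)(X'^2+N\sigma_n^2)\big].
\end{equation*}
Now $\E X^2=N\sigma_h^2$, $\E X'^2\leq NC^2\sigma_h^2$, and $\E[X^2X'^2]\leq3\E X^2\E X'^2$. Thus $\E Y^2\leq\sigma^2$. Averaging over the samples completes the proof.

\subsection{Proof of Lemma \ref{grad}: Bias and Second Moment}\label{p-grad}
By Lemma \ref{value} and the divergence theorem, as in \cite{fkm},
\begin{equation*}
\E[g_k|\mathcal H_k]=\tfrac d\gamma\E_\Phi[F(\theta_k+\gamma\Phi)\Phi]=\E_V\nabla F(\theta_k+\gamma V),
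\end{equation*}
where $V$ is uniform in the unit ball. This vector is within $L\gamma$ of $\nabla F(\theta_k)$. The second claim follows from $\|g_k\|=d|Y_k|/\gamma$.

\section{Algorithm Convergence}
We use the Azuma--Hoeffding inequality in this form: a sum of $n$ adapted indicators exceeds the sum of their conditional means by $x$ or more with probability at most $\exp(-2x^2/n)$.

\subsection{Proof of Lemma \ref{tour}: The Tournament}\label{p-tour}
If the tournament is skipped, the gap is at most $\min\{\Delta,2\sigma,LR^2/2\}\leq14\lambda$. Otherwise, $\lambda$ equals the second term in (\ref{gap}), and $s=3\sqrt{\lambda/L}<R$. Comparing volumes, the number of candidates is
\begin{equation*}
P\leq(3R/s)^d=(LR^2/\lambda)^{d/2}=K\lambda^2/\sigma^2.
\end{equation*}
Stage $r$, if played, has $\lceil P/2^{r-1}\rceil\leq4P/2^r$ candidates. Since $\sigma^2>48\lambda^2$, the ceiling in $m_r$ costs at most a factor $2$. The total number of rounds is at most
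\begin{equation*}
\frac{8P\sigma^2}{48\lambda^2}\sum_{r\geq1}(3/4)^r\leq\frac K2.
\end{equation*}

By maximality, some candidate is within $s$ of $\theta^*$, so its gap is at most $Ls^2/2=4.5\lambda$. In stage $r$, let $u$ be a best remaining candidate, $v$ its opponent if it has one, and $\xi$ the difference of their estimation errors. Lemma \ref{value} gives $\E\xi^2\leq2\sigma^2/m_r$. The candidate $u$ can lose only if $F(v)-F(u)\leq|\xi|$, so the best remaining value rises by at most $|\xi|$. The expected total rise is at most $\sqrt{96}\,\lambda\sum_{r\geq1}(2/3)^{r/2}\leq44\lambda$.

\subsection{Proof of Theorem \ref{upper}: Convergence Rate}\label{p-upper}
By smoothness, Lemma \ref{grad}, and Young's inequality,
\begin{multline*}
\E[F(\theta_{k+1})|\mathcal H_k]\leq F(\theta_k)-\frac\alpha2\|\nabla F(\theta_k)\|^2\\+\frac{\alpha L^2\gamma^2}{2}+\frac{L\alpha^2d^2\sigma^2}{2\gamma^2}.
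\end{multline*}
Summing over $k\leq T$ and using Lemma \ref{tour} and $T\geq K/2$,
\begin{equation*}
\E\|\nabla F(\hat\theta)\|^2\leq\frac{200\lambda}{\alpha K}+L^2\gamma^2+\frac{L\alpha d^2\sigma^2}{\gamma^2}.
\end{equation*}
By (\ref{steps}), each term equals $A$. Finally, $3\cdot200^{1/3}<18$.

\subsection{Proof of Theorem \ref{low}: Low Dimensions}\label{p-low}
Replacing $F$ by $F(\sqrt{\sigma/L}\,\cdot)/\sigma$, we may take $L=\sigma=1$. Then $|F|\leq1$ and $\|\nabla F\|^2\leq2(F-F(\theta^*))\leq4$.

To estimate a value within $\eta\leq1$, take the median of $\lceil16\ln K\rceil$ averages of $\lceil4/\eta^2\rceil$ rounds each \cite{ny}. By Chebyshev's inequality, each average fails with conditional probability at most $1/4$. By Azuma--Hoeffding, the median fails with probability at most $K^{-2}$. We will use at most $K$ estimates, so failures add at most $4/K$ to the error. Assume from now on that none fails.

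Fix $\varepsilon\in(0,1/2)$, and let $J=d\lceil\log_{3/2}(6/\varepsilon^2)\rceil$ and $\varepsilon_j=\varepsilon(1+j/J)$. After $j$ steps, the server holds a box $Q$ and a point $x\in Q$ such that
\begin{equation}\label{trap}
F(y)+\varepsilon_j\|y-x\|>F(x)\quad\text{for all }y\in\partial Q.
\end{equation}
For $j=0$, take $x=\theta_0$ and the cube of side $6/\varepsilon$ around it. Each step will shrink a longest side by the factor $2/3$. The longest side $r$ therefore exceeds $\varepsilon$ before each of the $J$ steps and is at most $\varepsilon$ after the last.

\textit{One step.} Let $\eta=\varepsilon r/(72J)$. Take the two cross sections that trisect a longest side. Cover each with a product grid of spacing at most $\sqrt\eta$ that includes its corners. Compute estimates $\hat F$ within $\eta$ at $x$ and at all grid points. Let $\mathcal V$ be the set of grid points $v$ with
\begin{equation*}
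\hat F(v)+\varepsilon_j\|v-x\|\leq\hat F(x)-2\eta.
\end{equation*}
Let $x'$ minimize $\hat F$ over $\mathcal V$, or set $x'=x$ if $\mathcal V$ is empty. The section farther from $x'$ is at distance at least $r/6$ from it. Remove the outer third of $Q$ beyond that section, and replace $x$ by $x'$.

Since $F(x')+\varepsilon_j\|x'-x\|\leq F(x)$, the triangle inequality preserves (\ref{trap}) on the old boundary. Next, every grid point $v$ satisfies
\begin{equation}\label{gridineq}
\hat F(v)+\varepsilon_j\|v-x'\|\geq\hat F(x')-2\eta.
\end{equation}
For $v\in\mathcal V$, this holds by minimality. For $v\notin\mathcal V$, the left side exceeds $\hat F(x)-2\eta-\varepsilon_j\|x-x'\|\geq\hat F(x')-2\eta$. Hence (\ref{gridineq}) holds for $F$ with $4\eta$ in place of $2\eta$.

Let $y$ lie on the new face. Round its coordinates at random to a vertex $V$ of its grid cell with $\E V=y$, as in \cite{opw}. Then $\E\|V-y\|^2\leq(d-1)\eta/4\leq\eta$, so $\E F(V)\leq F(y)+\eta/2$ and
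\begin{equation*}
\E\|V-x'\|\leq\sqrt{\|y-x'\|^2+\eta}\leq\|y-x'\|+3\eta/r.
\end{equation*}
As $\varepsilon_j\leq2r$, we get $F(y)+\varepsilon_j\|y-x'\|\geq F(x')-11\eta$. Passing to $\varepsilon_{j+1}$ adds at least $\varepsilon r/(6J)=12\eta$, which restores (\ref{trap}).

\textit{Output and cost.} After $J$ steps, (\ref{trap}) shows that $F+2\varepsilon\|\cdot-x\|$ attains its minimum over $Q$ at an interior point, where $\|\nabla F\|\leq2\varepsilon$. The diameter of $Q$ is at most $\sqrt5\varepsilon$, so the output $\hat\theta=x$ has $\|\nabla F(x)\|\leq5\varepsilon$.

Since $d-1\leq4$ and $r^2\geq\eta$, a step estimates $O(r^4/\eta^2)$ values. It thus uses $O(r^4\eta^{-4}\log K)=O(J^4\varepsilon^{-4}\log K)$ rounds, whether or not estimates fail. Let $\varepsilon^2$ be a large constant times $K^{-1/2}\log^3K$. Then $J=O(\log K)$, and the $J$ steps use at most $K$ rounds. If this choice gives $\varepsilon\geq1/2$, returning $\theta_0$ suffices.

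\subsection{Proof of Corollary \ref{as}: Almost Sure Rate}\label{p-as}
In epoch $j=1,2,\ldots$, start from $\theta_0$ with budget $2^j$, and use the value $j$ for each of $L$, $\sigma$, $\Delta$, and $R$. Run the method of Theorem \ref{low} if $d\leq5$, and Algorithm \ref{alg} otherwise. The proofs above use these four parameters only as upper bounds, so they apply for all large $j$. The output $x_j$ then has $\E\|\nabla F(x_j)\|^2=O(j^52^{-j\nu_d})$. The series $\sum_jj^{-7}2^{j\nu_d}\|\nabla F(x_j)\|^2$ has finite expectation, so its terms vanish almost surely. Let $\hat\theta_K$ be the output of the last completed epoch.

\section{The Hard Function: Proof of Lemma \ref{hard}}\label{p-hard}
We write $x=(t,y)\in\R\times\R^{20}$ and call $t$ the time. We first build a nonnegative function that vanishes along a random path. Subtracting $t$ then turns the path into a descending valley.

Throughout, $H\geq H_*$, where $H_*$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute and do not depend on $H_*$. We write $u\wedge v=\min\{u,v\}$ and set
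\begin{equation*}
H'=H^{0.81},\quad r_H=H^{0.805},\quad M_H=70H.
\end{equation*}
The construction rests on the separation of scales
\begin{equation}\label{scales}
\frac{\sqrt H}{r_{H'}}=H^{-0.15205},\ \ \frac{r_{H'}}{r_H}=H^{-0.15295},\ \ \frac{r_H}{H'}=H^{-0.005}.
\end{equation}

\subsection{Building Blocks}
Fix a smooth, concave, nondecreasing $\psi:\R\to\R$ with $\psi(u)=u$ for $u\leq1/2$ and $\psi(u)=1$ for $u\geq2$. For $D>0$, the soft minimum $\mu(V,D)=D\psi(V/D)$ equals $V$ if $V\leq D/2$, and equals $D$ if $V\geq2D$. With $u=V/D$, its partial derivatives $\mu_1=\psi'(u)$ and $\mu_2=\psi(u)-u\psi'(u)$ lie in $[0,1]$. The tangent to $\psi$ at $u$ lies above $\psi$ at $1/2$, which gives
\begin{equation}\label{tangent}
\mu_1+2\mu_2\geq1.
\end{equation}
Let $\omega(s)=s^2-\psi(s^2)$ for $s\geq0$, and $\omega(s)=0$ for $s<0$. It is smooth, vanishes for $s\leq1/\sqrt2$, and has bounded second derivative. For $s\geq0$, we have $s^2-1\leq\omega(s)\leq s^2$ and $0\leq\omega'(s)\leq2s$.

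Call a function $V\geq0$ \textit{$c$-regular} at a point if $\|\nabla^2V\|\leq c$ and $\|\nabla V\|^2\leq cV$ there. A nonnegative function on $\R$ with second derivative $O(1)$ is $O(1)$-regular. If $V$ and $D$ are $c$-regular, then $V+D$ and $\mu(V,D)$ are $O(c)$-regular. For $\mu$, this follows from $\mu=\mu_1V+\mu_2D$ and
\begin{equation*}
\nabla^2\mu=\mu_1\nabla^2V+\mu_2\nabla^2D+\frac{\psi''(u)}{D}(\nabla V-u\nabla D)^{\otimes2},
\end{equation*}
because $\psi''$ vanishes outside $[1/2,2]$.

Call $V$ \textit{sloped} at a point if one of the following holds there:
\begin{equation*}
\begin{aligned}
&V\geq\tfrac14\ \text{ and }\ \partial_tV+3\|\nabla_yV\|\geq2,\\
&V<\tfrac14\ \text{ and }\ |\partial_tV|\leq\tfrac12.
\end{aligned}
\end{equation*}
Either condition keeps the gradient of $V-t$ away from zero.

Take a time interval of length $\ell\geq12r_H$ and points with $\|p-p'\|\leq3r_H$. The \textit{corridor} from $p$ to $p'$ is
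\begin{equation*}
V=\|y-z(t)\|^2,\quad z(t)=(1-\vartheta(t))p+\vartheta(t)p'.
\end{equation*}
Here $\vartheta$ is a fixed smooth step from $0$ to $1$, rescaled to the interval, constant near both ends, with $0\leq\dot\vartheta\leq2/\ell$. Thus $\|\dot z\|\leq1/2$ and $\|\ddot z\|=O(1/r_H)$. It follows that $|\partial_tV|\leq\sqrt V$ and $\|\nabla_yV\|=2\sqrt V$, so $V$ is sloped. It is also $O(1)$-regular where $V<M_H$.

\subsection{Rooms and Chains}
For each $H$, fix smooth nondecreasing functions $w$ and $D$ of $t$ such that:
\begin{itemize}
\item $w=0$ for $t\leq-3r_H$, $w=2r_H$ for $t\geq0$, $\dot w\leq1$, and $\ddot w=O(1/r_H)$;
\item $D=1$ for $t\leq-4r_H$, $\dot D\geq4$ for $t\geq-3r_H$, and $\ddot D=O(1)$;
\item $H\leq D\leq6H$ on $[0,H+1]$, and $(t-H)^2\leq D=O(H+(t-H)^2)$ for $t\geq H$.
\end{itemize}
To obtain $D$, let $\dot D$ be the sum of three nonnegative terms. The first is a step from $0$ to $4$ on $[-4r_H,1-4r_H]$. The second is a bump of integral $H$, rescaled to $[-r_H,0]$, whose derivative is $O(H/r_H^2)=O(1)$. The third vanishes for $t\leq H$ and equals $2(t-H)$ for $t\geq H+1$.

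The \textit{wall} $\Omega(t,y)=\omega(\|y\|-w(t))$ is smooth. It is $O(1)$-regular for $\|y\|\leq3r_H$, since $\omega'/\|y\|\leq2$ and $\omega'\ddot w=O(1)$ there. We can therefore fix absolute constants $c_3\leq c_4$ as follows. Corridors are $c_3$-regular where $V<M_H$. For $\|y\|\leq3r_H$ and any $p$, so are $D+\Omega$ and $\mu(\|y-p\|^2,D)+\Omega$. Finally, $\mu(V,D)$ is $c_4$-regular wherever $V$ is $c_3$-regular.

A \textit{chain} of duration $H$ with \textit{exit} $e$, where $\|e\|\leq r_H$, is a continuous function $U:[0,H]\times\R^{20}\to[0,M_H]$ with two properties.
\begin{itemize}
\item[(P1)] $U=\|y\|^2\wedge M_H$ near $t=0$, $U=\|y-e\|^2\wedge M_H$ near $t=H$, and $U=M_H$ for $\|y\|\geq2r_H$.
\item[(P2)] Where $U<M_H$, it is smooth, sloped, and $c_4$-regular. Where $H/2\leq U<M_H$, it is $c_3$-regular.
\end{itemize}
Extend $U$ to $\tilde U$ by $\|y\|^2$ for $t<0$ and by $\|y-e\|^2$ for $t>H$. The \textit{room} around $U$ is
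\begin{equation*}
W=\mu(\tilde U,D)+\Omega.
\end{equation*}

\begin{lemma}\label{room}
The room is smooth and equals $\|y\|^2$ for $t\leq-4r_H$. For $\|y\|\leq3r_H$, it is $c_4$-regular, and it is $c_3$-regular if also $W>6H$. It is sloped whenever $2D(t)<r_H^2$.
\end{lemma}
\begin{IEEEproof}
On $[0,H]$ we have $2D<M_H$, so $\mu$ does not see the truncation at $M_H$, and $W$ is smooth. For $t\leq-4r_H$, $W=\psi(\|y\|^2)+\omega(\|y\|)=\|y\|^2$. If $t\geq0$ and $2D<r_H^2$, then $\tilde U\leq2D$ forces $\|y\|<2r_H$. Hence, locally,
\begin{equation}\label{cases}
W=\begin{cases}D+\Omega&\text{if }\tilde U>2D,\\ \mu(\tilde U,D)&\text{if }\tilde U\leq2D.\end{cases}
\end{equation}

\textit{Regularity.} By the choice of $c_3$, $W$ is $c_3$-regular unless $t\in[0,H]$ and $U\leq2D$. In that case $W\leq D\leq6H$. If $U<D/2$, then $W=U$ locally, which is $c_4$-regular. Otherwise $U\geq H/2$, so $U$ is $c_3$-regular and $W$ is $c_4$-regular.

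\textit{Slope.} If $\tilde U<1/4$, then $W=\tilde U$ locally, which is sloped. Otherwise $W\geq1/4$, and we bound $X=\partial_tW+3\|\nabla_yW\|$.

For $t\geq0$, the first case of (\ref{cases}) gives $X\geq\dot D\geq4$. The second gives $X\geq2\mu_1+4\mu_2\geq2$ by (\ref{tangent}).

For $t<0$, we have $\|y\|\geq1/2$ and
\begin{equation*}
\|\nabla_yW\|=2\|y\|\mu_1+\omega',\quad\partial_tW=\mu_2\dot D-\dot w\omega'.
\end{equation*}
If $t\geq-3r_H$, this gives $X\geq3\mu_1+4\mu_2\geq2$. If $t<-3r_H$, then $w=0$, so $\partial_tW\geq0$ and $\omega'=2\|y\|(1-\psi'(\|y\|^2))$. Since $D\geq1$, concavity gives $\mu_1\geq\psi'(\|y\|^2)$. Thus $X\geq6\|y\|\geq3$.
\end{IEEEproof}

We now define a \textit{random chain} recursively. Its exit is uniform in the ball $B(r_H)\subset\R^{20}$. In the base case $H'<H_*$, it is the corridor from $0$ to $e$ on $[0,H]$, truncated at $M_H$.

Otherwise, let
\begin{equation*}
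b=\Big\lfloor\frac{H-12r_H}{H'+13r_H}\Big\rfloor=\big(1-O(H^{-0.005})\big)\frac{H}{H'}.
\end{equation*}
Divide $[0,H]$ into \textit{windows} $[t_j-5r_{H'},\,t_j+H'+r_{H'}]$, $j=1,\ldots,b$, alternating with equal \textit{gaps} numbered $0,\ldots,b$. Each gap has length at least $12r_H$. Independently, draw $a_1,\ldots,a_{b+1}$ uniformly in $B(r_H)$, and random chains $U_1,\ldots,U_b$ of duration $H'$. Let $e_j$ and $W_j$ be the exit and the room of $U_j$. Set $a_0=e_0=0$ and $e=a_{b+1}$.

On window $j$, let $U=W_j(t-t_j,y-a_j)\wedge M_H$. On gap $j$, let $U$ be the corridor from $a_j+e_j$ to $a_{j+1}$, truncated at $M_H$.

We check that $U$ is a chain, using (\ref{scales}). On window $j$, the wall ensures that
\begin{equation}\label{foot}
U<M_H\ \Longrightarrow\ \|y-a_j\|\leq3r_{H'}.
\end{equation}
The window begins with $\|y-a_j\|^2\wedge M_H$. Up to time $t_j+H'+\sqrt{2M_H}$, its function $D$ is $O(H)$, so $2D<r_{H'}^2$ and $W_j$ is sloped. From that time on, $D\geq2M_H$, and the wall vanishes within $\sqrt{M_H}$ of $a_j+e_j$. Hence
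\begin{equation}\label{closed}
U=\|y-a_j-e_j\|^2\wedge M_H
\end{equation}
on the rest of the window. Adjacent pieces therefore agree near their common ends. Property (P1) follows from (\ref{foot}) and the position of the corridors. Property (P2) follows from Lemma \ref{room}, since $H/2>6H'$.

\subsection{The Exit Stays Hidden}
We use two standard facts. First, suppose two experiments run the same adaptive strategy, and their $s$th answers are conditionally Gaussian with variance $\tau^2$ and means $m_s$ and $m_s'$. The chain rule gives
\begin{equation}\label{kl}
\mathrm{KL}=\frac{1}{2\tau^2}\sum_s\E(m_s-m_s')^2,
\end{equation}
with the expectation under the first experiment. Second, total variation is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

A \textit{probe} of $U$ consists of a point $x$ and a $1$-Lipschitz function $\varphi:\R\to\R$. Its answer is $\varphi(U(x))$ plus independent $\mathcal N(0,\tau^2)$ noise. A strategy chooses each probe from its random seed and the earlier answers. The seed and all the answers form its \textit{transcript}. Let $\kappa=H_*^{-5}$ and $\delta_H=H^{-0.01}$.

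\begin{lemma}\label{hide}
Let $\kappa\tau^2\geq1$, and let a strategy make at most $\kappa\tau^2H/4$ probes of the random chain. The joint law of $e$ and the transcript is within total variation $\delta_H$ of a law under which $e$ is uniform in $B(r_H)$ and independent of the transcript.
\end{lemma}
\begin{IEEEproof}
Define $T_H=\lfloor\kappa\tau^2H\rfloor$ in the base case, and $T_H=\lfloor(1-4\delta_{H'})b\rfloor T_{H'}$ otherwise. In the latter case,
\begin{equation*}
\big(1-O(H^{-0.005})\big)\frac{T_{H'}}{H'}\leq\frac{T_H}{H}\leq\frac{T_{H'}}{H'}.
\end{equation*}
The durations grow doubly exponentially with the level, so the product of these factors is at least $1/2$ for large $H_*$. Hence $\kappa\tau^2H/4\leq T_H\leq\kappa\tau^2H$. We prove the claim for $T_H$ probes by induction on the level.

In the base case, $\kappa\leq H^{-4}$. Compare with the experiment that answers as if $U=0$. By (\ref{kl}), $\mathrm{KL}=O(\kappa H^3)=O(1/H)$, which suffices. For the inductive step, write $T'=T_{H'}$ and $\delta=\delta_{H'}=H^{-0.0081}$.

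\textit{Step 1: truncated chains.} Let $U^{[j]}$ equal $U$ up to time $t_j+H'$. On the rest of window $j$, define it like $U$ but with $W_j$ replaced by $D+\Omega$, which erases the exit. After window $j$, let $U^{[j]}=M_H$. This function depends only on $a_1,\ldots,a_j$ and $U_1,\ldots,U_j$.

For $1\leq i\leq b$, let $E_i$ be the union of the following sets, where $c_5$ is a large absolute constant:
\begin{itemize}
\item the points of window $i$ with $t>t_i+H'$ and $\|y-a_i-e_i\|\leq c_5\sqrt H$;
\item the points of gap $i$ with $\|y-z(t)\|\leq\sqrt{M_H}$;
\item if $i<b$, the points of window $i+1$ with $\|y-a_{i+1}\|\leq3r_{H'}$.
\end{itemize}
Then
\begin{equation}\label{agree}
U^{[j]}=U\quad\text{outside }E_j\cup\cdots\cup E_b.
\end{equation}
Indeed, take a point outside this union with $t>t_j+H'$. If $t\leq t_j+H'+\sqrt{2M_H}$, then $2D\leq c_5^2H$, so $\mu=D$ in $W_j$. At later times, both sides equal $M_H$ by (\ref{foot}), (\ref{closed}), and the definition of the corridors.

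The set $E_i$ depends only on $a_i$, $e_i$, and $a_{i+1}$. For fixed $x$ and $a_i$,
\begin{equation}\label{hit}
\mathbb P_{e_i,a_{i+1}}(x\in E_i)\leq q:=H^{-3.04}.
\end{equation}
To see this, compare volumes. The first two sets have probability $O((\sqrt H/r_{H'})^{20})$, because one of $e_i$ and $a_{i+1}$ has weight at least $1/2$ in $z(t)$. The third has probability $O((r_{H'}/r_H)^{20})$. Both bounds are $O(H^{-3.041})$ by (\ref{scales}).

\textit{Step 2: a reference experiment.} Extend the strategy arbitrarily so that it never stops. We answer it in phases $1,\ldots,b$, each with its own noise sequence. Phase $j<b$ answers with $U^{[j]}$, but it answers at most $n_0=\lfloor qT'/\delta\rfloor$ probes lying in $E_j$. The next probe in $E_j$ ends the phase and is passed, unanswered, to phase $j+1$. Phase $b$ answers with $U$.

Let $\mathcal F_j$ be generated by the seed, $a_1,\ldots,a_j$, $U_1,\ldots,U_{j-1}$, and the noises of the phases before $j$. It determines all that happens in those phases, including the probe that ends phase $j-1$. It is independent of $U_j$, $a_{j+1}$, and the noises of phase $j$.

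\textit{Step 3: the reference is close to the true experiment.} Consider the first $T_H$ probes. By (\ref{agree}), a probe answered in phase $j<b$ has the wrong mean only if it lies in some $E_i$ with $i\geq j$. At most $bn_0$ probes do so with $i=j$.

For $i>j$, fix a probe index. The event that this probe is answered before phase $i$, and its location on that event, are $\mathcal F_i$-measurable, so (\ref{hit}) applies. The time span of $E_i$ is deterministic, and each $t$ lies in at most two spans. Summing over $i$, the probe contributes probability at most $2q$.

Given the chain and the seed, the current phase is a function of the earlier answers, so (\ref{kl}) applies. A mean is wrong by at most $M_H$, and $T_H\leq bT'\leq\tau^2H$. The joint laws of the chain and the transcript thus satisfy
\begin{equation*}
\mathrm{KL}\leq\frac{M_H^2}{2\tau^2}(bn_0+2qT_H)=O\Big(\frac{H^3q}{\delta}\Big)=O(H^{-0.03}).
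\end{equation*}
Their total variation distance is at most $\delta_H/2$.

\textit{Step 4: the reference advances slowly.} Call phase $j<b$ \textit{short} if it begins, and then ends with fewer than $T'$ answers. Condition on $\mathcal F_j$, suppose that the phase begins, and imagine answering the next $T'$ probes with $U^{[j]}$.

For $t\in[t_j,t_j+H']$, the value $U^{[j]}(t,y)$ is a known $1$-Lipschitz function of $U_j(t-t_j,y-a_j)$. At other times it is known. This continuation is therefore a strategy with $T'$ probes of $U_j$, and it does not involve $a_{j+1}$. By induction, up to total variation $\delta$, its transcript is independent of $(e_j,a_{j+1})$. Under independence, (\ref{hit}) bounds the expected number of its probes in $E_j$ by $qT'$. A short phase needs more than $qT'/\delta$ of them. Markov's inequality gives
\begin{equation*}
\mathbb P(\text{phase $j$ is short}\mid\mathcal F_j)\leq2\delta.
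\end{equation*}
This event is $\mathcal F_{j+1}$-measurable. By Azuma--Hoeffding, fewer than $3\delta b$ phases are short, except with probability $\exp(-2\delta^2b)\leq\delta_H/2$. In that case, since $\delta b\geq1$, at least $(b-1-3\delta b)T'\geq T_H$ probes are answered before phase $b$.

Finally, let phase $b$ answer as if $U=0$. This changes the first $T_H$ answers with probability at most $\delta_H/2$, and it makes the transcript independent of $e=a_{b+1}$. Together with Step 3, this completes the induction.
\end{IEEEproof}

\subsection{From a Chain to a Bounded Function}
Let $W$ be the room around the random chain of duration $H$. Take a smooth convex $\zeta$ with $\zeta(t)=-t$ for $t\leq H$, $\dot\zeta=1$ for $t\geq H+1$, and $\ddot\zeta=O(1)$. Then $\zeta\geq-H-1$. Define
\begin{equation*}
\Gamma=\mu(W+\zeta,16H)-16H\in[-18H,0].
\end{equation*}
On the support of $\Gamma$ we have $W+\zeta\leq32H$, hence $|t|\leq35H$, $W\leq34H$, and $\|y\|\leq3r_H$. There, Lemma \ref{room} gives $\|\nabla^2(W+\zeta)\|=O(1)$ and $\|\nabla(W+\zeta)\|^2=O(H)$. Thus $\|\nabla^2\Gamma\|=O(1)$.

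Replacing $\tilde U$ by $\tilde U\wedge M_H$ does not change $\Gamma$. Indeed, let $\tilde U>M_H$. If $D\leq35H$, then $\mu(\tilde U,D)=\mu(M_H,D)=D$. Otherwise both are at least $35H$, and both give $\Gamma=0$. So $\Gamma(t,y)$ is a deterministic $1$-Lipschitz function of $U(\bar t,y)$, where $\bar t$ is the point of $[0,H]$ nearest to $t$.

We claim that every $x=(t,y)$ satisfies one of the following:
\begin{itemize}
\item[(i)] $\|\nabla\Gamma(x)\|\geq1/4$;
\item[(ii)] some coordinate has $|x_i|\geq1$ and $x_i\partial_i\Gamma(x)\geq0$;
\item[(iii)] $\|y-e\|\leq1/2$.
\end{itemize}
If $t\leq-4r_H$, then $\partial_t(W+\zeta)=-1$. If $t\geq H+1$, then $\partial_t(W+\zeta)\geq1$. Both cases give (ii). At the remaining times, $\zeta\leq H$, $D\leq6H$, and $W$ is sloped.

If $W+\zeta\geq8H$ there, then $\Omega\geq H$. So $\|y\|\geq\sqrt H$, and either $t<0$ or $\|y\|>2r_H$. In both cases $\nabla_y\Gamma$ is a nonnegative multiple of $y$, which gives (ii).

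If $W+\zeta<8H$, then $\nabla\Gamma=\nabla(W+\zeta)$. When $W\geq1/4$, we get $\partial_t\Gamma+3\|\nabla_y\Gamma\|\geq1$, which gives (i). When $W<1/4$ and $t\leq H$, we get $\partial_t\Gamma\leq-1/2$, again (i). When $W<1/4$ and $t>H$, we have (iii). This proves the claim.

We now place a copy of $\pm\Gamma$ at every critical point of a periodic background. Let $\Lambda=12000H$. Take a smooth, even, $2\Lambda$-periodic function $\beta$ with $\beta(0)=0$, $|\beta'|\leq1$, $\beta''=O(1)$, and $\beta'=1$ on $[1,\Lambda-1]$. Take a fixed smooth $\chi:\R^{20}\to[0,1]$ that equals $1$ on $[-\frac18,\frac18]^{20}$, vanishes outside $[-\frac38,\frac38]^{20}$, and has $|\partial_i\chi|\leq8$.

Every $n\in\mathbb Z^{41}$ has $21$ coordinates of the same parity. Select the first $21$ of them, and let $s=1$ if they are even and $s=-1$ if they are odd. On the cube $\|\theta-\Lambda n\|_\infty\leq\Lambda/2$, split $\theta-\Lambda n$ into the selected coordinates $x=(t,y)$ and the others $v$. Define
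\begin{equation*}
\Pi(\theta)=\frac1{40}\sum_{i=1}^{41}\beta(\theta^i)+s\,\chi(v/\Lambda)\,\Gamma(x),
\end{equation*}
where $\theta^i$ is the $i$th coordinate. The last term vanishes near the boundary of the cube. Hence $\Pi$ is smooth, $|\Pi|\leq c_1H$, and $\|\nabla^2\Pi\|\leq c_1$ for an absolute $c_1\geq1$.

If some $|v_i|\geq\Lambda/8$, the corresponding partial derivative of $\Pi$ has magnitude at least $1/40-144H/\Lambda\geq1/80$. Otherwise $\chi=1$ locally. In case (i), $\|\nabla\Pi\|\geq1/4-\sqrt{41}/40>1/80$. In case (ii), the background has derivative $s\,\mathrm{sign}(x_i)/40$ in $x_i$, and $s\,\partial_i\Gamma$ does not oppose it. Therefore $\|\nabla\Pi(\theta)\|\geq1/80$ unless $\|y-e\|\leq1/2$, where $y$ is a deterministic function of $\theta$.

Each noisy evaluation of $\Pi$ is a probe of $U$. With $c_2=\kappa/4$, Lemma \ref{hide} shows that the output has $\|y-e\|\leq1/2$ with probability at most $\delta_H+(2r_H)^{-20}\leq1/4$. This proves Lemma \ref{hard}.

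\section{Optimality: Proof of Theorem \ref{lower}}\label{p-lower}
By translating and rescaling, we may take $\theta_0=0$ and $L=C=1$. We write $\Delta_K=\Delta_K(1)\leq1$.

\subsection{Bounded Losses}
Let $G$ be $C^2$ with $|G|\leq1/2$ and $\|\nabla^2G\|\leq1/2$, so that $\|\nabla G\|\leq1$. Give device $1$ the loss
\begin{equation*}
f_1(\theta,S)=\sin(G(\theta)+S),\quad S\sim\mathcal N(0,1),
\end{equation*}
and give the other devices zero loss. Then $F=\exp(-\frac12)\sin G$, and Assumption \ref{a2} holds with $L=C=1$. The functions $F$ and $G$ have the same minimizers, the initial gap of $F$ is at most that of $G$, and $\|\nabla F\|\geq\|\nabla G\|/2$. The observed loss is a function of $G(\theta)+S$. It thus suffices to bound $\E\|\nabla G(\hat\theta)\|^2$ from below for methods that observe $G$ with standard Gaussian noise.

\subsection{Proof of Part (a)}
Let $m=\lfloor d/41\rfloor\geq d/82$ and $B=\Delta_K/324$, and set
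\begin{equation*}
\tau=\Big(\frac{c_1mK}{c_2B}\Big)^{1/3},\quad H=\frac{B\tau}{c_1m},\quad a=\sqrt{\frac{4c_1}{\tau}}.
\end{equation*}
Then $K=c_2\tau^2H$, $\tau\geq H$, and $H^3=B^2K/(c_2c_1^2m^2)$. For large $c'$, we have $H\geq\max\{H_*,1/c_2\}$, so Lemma \ref{hard} applies.

Take $m$ disjoint blocks $\theta^{(l)}$ of $41$ coordinates and independent copies $\Pi_l$ of $\Pi$. Define
\begin{equation*}
G_0(\theta)=\frac1\tau\sum_{l=1}^m\Pi_l(\theta^{(l)}/a).
\end{equation*}
Then $|G_0|\leq B$, and $\|\nabla^2G_0\|\leq1/4$ because the Hessian is block diagonal. Given the other copies, observing $G_0$ with unit noise amounts to observing $\Pi_l$ with noise level $\tau$. So for each $l$, a method run on $G_0$ satisfies
\begin{equation}\label{block}
\|\nabla_{\theta^{(l)}}G_0(\hat\theta)\|^2\geq\frac{1}{(80\tau a)^2}=\frac{1}{25600c_1\tau}
\end{equation}
with probability at least $3/4$.

To place a minimizer within distance $R$, we hide a narrow well, as is customary in noisy global optimization (see, e.g., \cite{wbs}). Let $\rho=9\sqrt B=\sqrt{\Delta_K}/2$. Draw $\xi$ independently and uniformly in the ball of radius $R/2$, and set
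\begin{equation*}
G(\theta)=G_0(\theta)-3B\big(1-\|\theta-\xi\|^2/\rho^2\big)_+^3.
\end{equation*}
The new term is $C^2$, with Hessian norm at most $18B/\rho^2<1/4$. Also $-4B\leq G\leq B$, so $|G|\leq1/2$ and the gap is at most $\Delta$. By (\ref{gap}), a fixed point lies in the well with probability at most
\begin{equation*}
q_0=(2\rho/R)^d\leq\frac{1}{K\Delta_K^2}\leq\frac18.
\end{equation*}
In particular, $\rho\leq R/2$. Since $G(\xi)\leq-2B$ and $G\geq-B$ outside the well, $G$ attains its minimum in the well. Thus Assumption \ref{a3} holds.

When the method runs on $G_0$, its transcript is independent of $\xi$. Its output then lies in the well with probability at most $1/8$. By (\ref{kl}), running it on $G$ instead changes the joint law of $G_0$, $\xi$, and the transcript by
\begin{equation*}
\mathrm{KL}\leq9B^2Kq_0/2\leq4.5/324^2,
\end{equation*}
and hence by less than $1/8$ in total variation. Outside the well, $\nabla G=\nabla G_0$. So in the run on $G$, (\ref{block}) holds for $G$ with probability at least $3/4-1/8-1/8=1/2$. Summing over the blocks,
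\begin{equation*}
\E\|\nabla G(\hat\theta)\|^2\geq\frac{m}{51200c_1\tau}=\frac{1}{51200c_1}\Big(\frac{c_2m^2B}{c_1K}\Big)^{1/3}.
\end{equation*}
Some realization of $G$ has at least this error, which proves (\ref{lb}).

\subsection{Proof of Part (b)}
Let $a=1/(2\sqrt K)$, $G_1=a\cos(\theta^1/\sqrt{2a})$, and $G_2=a\sin(\theta^1/\sqrt{2a})$. Both have magnitude and Hessian norm at most $1/2$. Their gaps are at most $2a\leq\Delta$, and each has a minimizer within $\pi\sqrt{2a}\leq R$ of the origin. By (\ref{kl}), the two experiments have $\mathrm{KL}\leq Ka^2=1/4$, so their total variation distance is below $1/2$. Since $\|\nabla G_1\|^2+\|\nabla G_2\|^2=a/2$ everywhere, the two errors sum to at least $a/4$. One of them is at least $a/8$, and the corresponding $F$ has error at least $a/32=1/(64\sqrt K)$.

\end{document}
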